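# A Basic Inequality for the Scheffé Tournament under Huber's $\epsilon$-Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust estimator should stay accurate when an unknown fraction of the data comes from an arbitrary source. Chen, Gao and Ren proved that the Scheffé tournament does so on every model that is totally bounded in total variation. We give a simpler proof of their theorem, for the same estimator and with the same exponent. Adding the outcomes of two tests, with weights one and three, bounds the error of the winner by the empirical deviation of a single bounded function. One application of Hoeffding's inequality and a union bound finish the proof. The same two outcomes give the version of the theorem for local covering numbers. An example shows that the constants in the threshold and the exponent are sharp.

## 1 Introduction

Huber's $\epsilon$-contamination model [10, 11] describes i.i.d. observations $X_1,\dots,X_n$ with distribution
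$$
(1-\epsilon)P_\theta+\epsilon Q, \tag{1}
$$
where $\theta\in\Theta$ is to be estimated and nothing is known about $Q$. Chen, Gao and Ren [7] showed that the minimax risk for squared total variation loss is at most a universal constant times
$$
\inf_{\delta>0}\left\{\frac{\log\mathcal M(\delta)}{n}+\delta^2\right\}\vee\epsilon^2, \tag{2}
$$
where $\mathcal M(\delta)$ is the $\delta$-covering number of the model in total variation. Their main theorem, Theorem 3.1 of [7], is an explicit tail bound for the winner of the Scheffé tournament on a covering set, and (2) is its consequence.

This paper derives that theorem from one deterministic inequality. Let $P_1,\dots,P_m$ be the candidates, let $A_{jk}=\{p_j>p_k\}$, and let $\mu_n$ be the empirical distribution. If $i$ wins the tournament, then for every $j$ there is a $k$ such that
$$
\mathsf{TV}(P_i,P_j)\le\int\left(2\,\mathbb I_{A_{ik}}-6\,\mathbb I_{A_{jk}}\right)d(\mu_n-P_j). \tag{3}
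$$
Finding $k$ takes one sentence, and proving (3) takes one display. For fixed $j$ there are at most $m^2$ possible integrands, all with values in $[-6,2]$. Hoeffding's inequality then gives the theorem.

We know of two earlier analyses of this estimator, and both sort the candidates by distance. The proof in [7] begins with a lemma on testing between total variation balls. It introduces a neighborhood of adjustable radius around the best candidate and compares the scores with the size of that neighborhood. The lemma is applied at two radii, in two union bounds, and the radius is tuned to balance them. The shortest earlier route we know is Theorem 6.2 of Devroye and Lugosi [8], whose counting step takes a particularly brief form in Lemma 5 of Acharya et al. [2]. It first proves an approximation guarantee for two candidates. It then uses the guarantee twice to set two thresholds, and counts the wins of the candidates that these thresholds separate. The proof of (3) needs neither a statistical guarantee for a single test nor any division into near and far candidates. It has no cases and no parameter to tune.

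The ingredients are classical. The choice of $k$ is Landau's observation [12] that a player of maximum score reaches every other player in two steps. Anshelevich, Bhardwaj and Postl [3] used that observation in a similar way to analyze the Copeland voting rule. Mahalanabis and Štefankovič [13] wrote Scheffé comparisons as linear inequalities and added such inequalities to analyze a different estimator. Our contribution is to combine these devices into (3), which we have not seen elsewhere.

Section 2 puts the test in linear form. Section 3 states the global and local bounds, and Section 4 deduces (2). Section 5 discusses sharpness. The proofs are in Section 6.

We use the following notation. The total variation distance is $\mathsf{TV}(P,P')=\sup_B|P(B)-P'(B)|$. We write $[m]=\{1,\dots,m\}$, $a\vee b=\max(a,b)$, $\mathbb I_B$ for the indicator of $B$, and $\nu f=\int f\,d\nu$ for a signed measure $\nu$. Probability and expectation under (1) are $\mathbb P_{(\epsilon,\theta,Q)}$ and $\mathbb E_{(\epsilon,\theta,Q)}$. For each candidate distribution, one version of its density with respect to a common dominating measure is fixed.

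## 2 Robust Testing in Linear Form

For distributions $P_j,P_k$ with densities $p_j,p_k$, put
$$
A_{jk}=\{p_j>p_k\},\qquad d_{jk}=\mathsf{TV}(P_j,P_k)=P_j(A_{jk})-P_k(A_{jk}).
$$
The Scheffé test [8] is
$$
\phi_{jk}=\mathbb I\left\{|\mu_n(A_{jk})-P_j(A_{jk})|>|\mu_n(A_{jk})-P_k(A_{jk})|\right\}.
$$
The value $1$ counts as a loss for $j$. The test records on which side of the midpoint of $P_k(A_{jk})$ and $P_j(A_{jk})$ the number $\mu_n(A_{jk})$ falls. Hence
$$
\phi_{jk}=1\quad\Longrightarrow\quad d_{jk}\le 2(P_j-\mu_n)(A_{jk}), \tag{4}
$$
$$
\phi_{jk}=0\quad\Longrightarrow\quad d_{jk}\le 2(\mu_n-P_k)(A_{jk}). \tag{5}
$$
If $P_j=P_k$, and in particular if $j=k$, then $A_{jk}$ is empty, $\phi_{jk}=0$, and both conclusions read $0\le 0$.

Our only probabilistic tool is Hoeffding's inequality [9, Theorem 2]. If the observations are i.i.d. from $P$ and $f$ takes values in an interval of length $R$, it states that $\mathbb P\{(\mu_n-P)f\ge t\}\le e^{-2nt^2/R^2}$ for $t\ge0$. Since $(P-P')f\le R\,\mathsf{TV}(P,P')$, it follows that
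$$
\mathbb P\{(\mu_n-P')f\ge x\}\le\exp\left(-2n(x/R-\xi)^2\right)\qquad\text{if }\ \mathsf{TV}(P,P')\le\xi\le x/R. \tag{6}
$$

These formulas already give Theorem 2.1 of [7], with leading constant $2$ in place of $4$. We record it, although the estimation bounds below do not use it.

**Theorem 2.1.** *If $d_{01}>2\epsilon$, then*
$$
\sup_Q\mathbb P_{(\epsilon,0,Q)}\{\phi_{01}=1\}+\sup_Q\mathbb P_{(\epsilon,1,Q)}\{\phi_{01}=0\}\le 2\exp\left(-\frac n2(d_{01}-2\epsilon)^2\right).
$$

## 3 Upper Bounds for the Tournament

Let $\{\theta_1,\dots,\theta_m\}\subset\Theta$ be a $\delta$-covering set, and write $P_j=P_{\theta_j}$. Thus every $\theta\in\Theta$ satisfies $\mathsf{TV}(P_\theta,P_j)\le\delta$ for some $j$. The smallest possible $m$ is $\mathcal M(\delta)$. The estimator studied in [7] is a candidate with the fewest losses:
$$
\hat\theta=\theta_{\hat j},\qquad \hat j\in\mathop{\rm argmin}_{j\in[m]}\ \sum_{k\ne j}\phi_{jk}. \tag{7}
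$$
Ties may be broken in any way. The estimator does not depend on $\epsilon$.

**Theorem 3.1.** *For every $\eta>8(\epsilon+\delta)$, the estimator (7) satisfies*
$$
\sup_{\theta\in\Theta,Q}\mathbb P_{(\epsilon,\theta,Q)}\left\{\mathsf{TV}(P_{\hat\theta},P_\theta)>\eta+\delta\right\}\le m^2\exp\left(-\frac n2\big(\eta/4-2(\epsilon+\delta)\big)^2\right).
$$

With $m=\mathcal M(\delta)$, this is Theorem 3.1 of [7], with the factor $4\mathcal M^2(\delta)$ reduced to $\mathcal M^2(\delta)$.

In parametric models the global covering number can cost a logarithmic factor. To avoid it, [7] counts the candidates in shells. For integers $l\ge0$, let
$$
D_l(\delta)=\max_{j\in[m]}\left|\{k\in[m]:l\delta<d_{jk}\le(l+1)\delta\}\right|.
$$

**Theorem 3.2.** *Suppose that $L/4$ is an integer and $L\delta/4>2(\epsilon+\delta)$. Put $h(x)=\exp\left(-\frac n2(x-2(\epsilon+\delta))^2\right)$. Then the estimator (7) satisfies*
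$$
\begin{aligned}
&\sup_{\theta\in\Theta,Q}\mathbb P_{(\epsilon,\theta,Q)}\left\{\mathsf{TV}(P_{\hat\theta},P_\theta)>(L+1)\delta\right\}\\
&\qquad\le 2\sum_{l\ge L/4}D_l(\delta)h(l\delta)+\left[\sum_{l=0}^{L/4-1}D_l(\delta)\right]\sum_{l\ge L}D_l(\delta)\,h\big((l-3L/4)\delta\big).
\end{aligned}
$$

This is Theorem 3.3 of [7], with the second term halved.

**Remark 3.1.** Let $P$ be the distribution (1), and let $\Delta$ be the largest deviation of $\mu_n$ from $P$ over the sets $A_{jk}$. In our notation, the tournament bound of Devroye and Lugosi [8, Theorem 6.2] is
$$
\mathsf{TV}(P_{\hat\theta},P)\le 9\min_j\mathsf{TV}(P_j,P)+8\Delta.
$$
Used as stated, it bounds $\mathsf{TV}(P_{\hat\theta},P_\theta)$ by $10\epsilon+9\delta+8\Delta$. Theorem 3.1 requires $8\epsilon$ here, so their argument has to be redone to reach it. Note also that (7) need not define a tournament in the strict sense: $\phi_{jk}+\phi_{kj}$ may differ from $1$ when observations fall in $\{p_j=p_k\}$. Our proof uses no relation between $\phi_{jk}$ and $\phi_{kj}$.

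**Remark 3.2.** If only the rate (2) is wanted, one may change the estimator. The minimum distance estimator of Yatracos [14] and its variants in [13] have equally short analyses and better constants. Other estimators built from tests are developed in [4, 5], and recent algorithms with optimal approximation factors appear in [1, 6]. Those results do not bound the error of (7). Inequality (3) allows the tournament winner to be analyzed as directly as a minimum distance estimator.

## 4 Application to the Minimax Risk

Integrating the tail bound gives a risk bound with explicit constants.

**Corollary 4.1.** *The estimator (7), built on a smallest $\delta$-covering set, satisfies*
$$
\sup_{\theta\in\Theta,Q}\left(\mathbb E_{(\epsilon,\theta,Q)}\mathsf{TV}^2(P_{\hat\theta},P_\theta)\right)^{1/2}\le 8\epsilon+9\delta+12\sqrt{\frac{\log\mathcal M(\delta)}{n}}.
$$

Optimizing over $\delta$ gives (2), and the choice of $\delta$ does not involve $\epsilon$. Theorems 3.1 and 3.2 can likewise replace their counterparts in the applications of [7] to density estimation, sparse regression and trace regression. The matching lower bounds in [7] rest on theorems quoted from earlier work, and we do not revisit them.

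## 5 Discussion with an Example on Three Distributions

The threshold $8(\epsilon+\delta)$ and the exponent in Theorem 3.1 both come from the length of the interval $[-6,2]$. One may ask whether a longer argument would give better constants. Mahalanabis and Štefankovič [13] used a cycle of comparisons to show that the factor $9$ in Remark 3.1 is sharp. The same idea answers the question under (1). Below, $\Theta$ has three points and serves as its own covering set, so $\delta$ may be arbitrarily small.

**Theorem 5.1.** *Let ties in (7) be broken in favor of the largest index.*

*(i) For each $0<\epsilon\le1/20$, there are $P_1,P_2,P_3$ and $Q$ such that*
$$
\lim_{n\to\infty}\mathbb P_{(\epsilon,1,Q)}\left\{\mathsf{TV}(P_{\hat\theta},P_1)=8\epsilon(1-2\epsilon)\right\}=1.
$$

*(ii) For each $x>0$, there are $P_1,P_2,P_3$, depending on $n$, such that for uncontaminated data from $P_1$,*
$$
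\liminf_{n\to\infty}\mathbb P\left\{\mathsf{TV}(P_{\hat\theta},P_1)=x/\sqrt n\right\}\ge\mathbb P\{x/4<Z<x\},\qquad Z\sim N(0,1).
$$

By (i), no smaller constant can replace the coefficient $8$ of $\epsilon$. The lower bound in (ii) is $\exp(-(1+o(1))x^2/32)$ as $x\to\infty$. This matches the exponent $n\eta^2/32$ that Theorem 3.1 gives for $\epsilon=0$ and $\delta\downarrow0$.

## 6 Proofs

Section 6.1 proves the upper bounds, using only (4)–(6). Section 6.2 proves the corollary and verifies the example.

### 6.1 Proofs for Sections 2 and 3

*Proof of Theorem 2.1.* The distribution (1) is within $\epsilon$ of $P_\theta$. For the first error, combine (4) with (6) for $P'=P_0$ and $f=-2\,\mathbb I_{A_{01}}$. For the second, combine (5) with (6) for $P'=P_1$ and $f=2\,\mathbb I_{A_{01}}$. In both cases $R=2$, $x=d_{01}$ and $\xi=\epsilon$. $\square$

*Proof of Theorem 3.1.* Fix $\theta$, $Q$, and $j$ with $\mathsf{TV}(P_\theta,P_j)\le\delta$. The distribution (1) is then within $\xi=\epsilon+\delta$ of $P_j$.

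Let $i=\hat j$. By (7), the set $\{j\}\cup\{k:\phi_{jk}=1\}$ has more elements than $\{k:\phi_{ik}=1\}$, so it contains some $k$ with $\phi_{ik}=0$. For this $k$,
$$
\begin{aligned}
d_{ij}\le d_{ik}+d_{jk}&\le 2(\mu_n-P_k)(A_{ik})+d_{jk} &&\text{by (5)}\\
&\le 2(\mu_n-P_j)(A_{ik})+3d_{jk} &&\text{as }(P_j-P_k)(A_{ik})\le d_{jk}\\
&\le(\mu_n-P_j)\left(2\,\mathbb I_{A_{ik}}-6\,\mathbb I_{A_{jk}}\right) &&\text{by (4), trivially if }k=j.
\end{aligned} \tag{8}
$$
If $\mathsf{TV}(P_{\hat\theta},P_\theta)>\eta+\delta$, then $d_{ij}>\eta$, so the last expression exceeds $\eta$ for one of the $m^2$ pairs $(i,k)$. For each fixed pair, (6) with $R=8$ bounds the probability of this by
$$
\exp\left(-2n(\eta/8-\xi)^2\right)=\exp\left(-\frac n2(\eta/4-2\xi)^2\right).
$$
Summing over the pairs proves the theorem. $\square$

*Proof of Theorem 3.2.* Keep $j$, $\xi$ and the random pair $(i,k)$ from the previous proof, and put $r=L\delta/4>2\xi$. The event in the theorem implies $d_{ij}>4r$. By (4) and the second line of (8),
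$$
d_{jk}\le 2(P_j-\mu_n)(A_{jk}),\qquad d_{ij}-3d_{jk}\le 2(\mu_n-P_j)(A_{ik}).
$$
Use the first inequality if $d_{jk}>r$, and the second otherwise. The left side $x$ of the chosen inequality exceeds $r$. For fixed indices, (6) with $R=2$ therefore bounds its probability by $h(x)$.

We take a union bound over the cases $d_{jk}>r$, $d_{jk}=0$ and $0<d_{jk}\le r$. In the first case the inequality does not involve $i$. In the second it does not involve $k$, because $A_{ik}=A_{ij}$. Since $h$ decreases on $[r,\infty)$, the total is at most
$$
\sum_{k:\,d_{jk}>r}h(d_{jk})+\sum_{i:\,d_{ij}>4r}h(d_{ij})+\left|\{k:0<d_{jk}\le r\}\right|\sum_{i:\,d_{ij}>4r}h(d_{ij}-3r).
$$
Group the indices into the shells around $j$. Each of the first two sums is at most $\sum_{l\ge L/4}D_l(\delta)h(l\delta)$. The cardinality is at most $\sum_{l=0}^{L/4-1}D_l(\delta)$. The last sum is at most $\sum_{l\ge L}D_l(\delta)h((l-3L/4)\delta)$. $\square$

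### 6.2 Proofs for Sections 4 and 5

*Proof of Corollary 4.1.* Let $m=\mathcal M(\delta)$ and $W=(\mathsf{TV}(P_{\hat\theta},P_\theta)-8\epsilon-9\delta)\vee0$. If $m=1$, then $W=0$. If $m\ge2$, Theorem 3.1 with $\eta=8(\epsilon+\delta)+\sqrt t$ gives
$$
\mathbb EW^2\le\int_0^\infty\min\left(1,m^2e^{-nt/32}\right)dt=\frac{32(2\log m+1)}{n}\le\frac{128\log m}{n}.
$$
The claim follows from the triangle inequality in $L^2$. $\square$

*Proof of Theorem 5.1.* Let $w\in\{0,1/2\}$ and $0<\gamma<r\le1/20$. On $\{1,2,3,4\}$, define the probability vectors
$$
\begin{aligned}
P_1&=(w,\ 1-w-2r,\ 2r,\ 0),\\
P_2&=P_1+(\gamma,\ -\gamma,\ -2r,\ 2r),\\
P_3&=P_2+(6r,\ -6r,\ \gamma,\ -\gamma).
\end{aligned}
$$
Then $A_{21}=A_{31}=\{1,4\}$ and $A_{32}=\{1,3\}$, and reversing the indices gives the complementary sets. The distances are $d_{12}=2r+\gamma$, $d_{23}=6r+\gamma$ and $d_{13}=8r$.

Put $U=(\mu_n-P_1)(\{1,4\})$ and $V=(\mu_n-P_1)(\{1,3\})$. In either order of testing, $1$ loses to $2$ if $U>r+\gamma/2$, $2$ loses to $3$ if $V>r+3\gamma/2$, and $3$ loses to $1$ if $U<4r$. On the event
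$$
E=\{r+2\gamma<U<4r,\ \ V>r+2\gamma\},
$$
each candidate thus has exactly one loss. Hence $\hat j=3$ and the error is $8r$.

For (i), take $w=0$ and $r=\epsilon(1-2\epsilon)$, and let $Q$ be the point mass at $1$. By the law of large numbers, $U\to\epsilon$ and $V\to\epsilon(1-2r)$. Both limits lie in $(r,4r)$, so $\mathbb P(E)\to1$ for a sufficiently small fixed $\gamma$.

For (ii), take $w=1/2$, $r=x/(8\sqrt n)$ and $\gamma=1/n$, with $n$ large. The point $4$ is almost surely never observed, so the central limit theorem gives $\sqrt n\,U\to Z/2$ in distribution. The variable $\sqrt n\,(V-U)$ has mean zero and variance at most $2r\to0$. Therefore $\mathbb P(E)\to\mathbb P\{x/4<Z<x\}$. $\square$
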